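# Size-independent finite-step observers for generic lattice networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many sensors per subsystem a generic nonlinear lattice network needs for state estimation with guarantees that do not depend on its size. The subsystems are identical, evolve in discrete time in an $n$-dimensional cube, and are coupled to their nearest neighbors. Each sensor reads only its own subsystem. We first prove a local version of the Aeyels–Takens reconstruction theorem: on a chain with generic dynamics and one generic scalar sensor per node, the state of a node is determined by the outputs in a space-time window whose size depends only on $n$. If messages travel faster than one link per step, this gives distributed observers that satisfy finite-step input-to-state stability estimates, with a size-independent horizon and a size-independent, possibly nonlinear, noise gain. At one link per step, and on every lattice of dimension at least two, the number of sensors needed is exactly $2n+1$. With fewer, an open set of models has no observer that converges uniformly in the size, and in dimension at least two not even a centralized one. Extensions to non-identical subsystems and open chains are given.

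**Index Terms:** large-scale discrete-time systems, distributed observers, generic observability, input-to-state stability

## I. Introduction

A method for large-scale systems should keep its guarantees when subsystems are added. Small-gain theory pursues this by combining local estimates. In its finite-step form, an estimate has to hold only after $M$ steps. This allows neighboring subsystems to help each other, and it involves only subsystems at most $M$ links away. Noroozi *et al.* [1] developed this form for input-to-state stability (ISS) with respect to closed sets, and Noroozi, Mironchenko and Wirth [2] carried it to infinite networks.

Closed sets bring state estimation into the theory. By [1, Section V-C], local observers that satisfy finite-step estimates with small gains track the state of the network. The existence of such observers is a hypothesis there. Recent small-gain results on detectability [3] and contracting observers [4] also start from properties assumed of the subsystems. One is led to ask: Does a typical nonlinear network have such observers, with a horizon $M$ that does not grow with the network, and how many sensors does that take?

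For a single system there is a classical answer. Aeyels [5] and Takens [6] showed that $2N+1$ samples of one scalar output determine the state of a generic $N$-dimensional system. See [7] for a measure-theoretic version and [8] for noninvertible maps. For a network, this horizon grows with the number of nodes. Joly [9] proved generic observation results that respect the structure of a fixed finite network of differential equations. Results for systems with inputs [10], [11] treat the input as known, whereas a piece of a large network is driven by unknown signals at its boundary. Reconstruction from a local space-time window has long been used numerically for spatially extended systems [12], [13]. We know of no earlier theorem that makes it exact for generic dynamics with a window independent of the system size.

We answer the question for $d$-dimensional lattices of identical $n$-dimensional subsystems with compact state space, nearest-neighbor coupling, and sensors that read only their own subsystem. Let messages cross $v$ links per time step. Theorem 4 gives the least number of scalar sensors per node for which a generic model has a size-independent observer:

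| Lattice | Message speed | Sensors per node |
|---|---|---|
| $d=1$ | $v>1$ | $1$ |
| $d=1$ | $v=1$ | $2n+1$ |
| $d\ge2$ | $1\le v\le\infty$ | $2n+1$ |

The communication pattern of [1] is $v=1$. With $2n+1$ sensors, a generic output map is already injective. In the last two rows, therefore, knowledge of the dynamics does not save a single sensor. On a chain, any increase of the message speed reduces the number to one.

The first row rests on a local reconstruction theorem (Theorem 5). Its proof uses polynomial perturbations, as in [7], to obtain an inequality between numbers of equations and unknowns. Similar inequalities appear in the model theory of generic functions [14]. The main difficulty is that the same two maps act at every node and time, so repeated state values make equations coincide. We control all such repetitions with the graphs of factors of words known as Rauzy graphs [15].

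The result is qualitative in two respects. Our bound on the window is $\exp(O(n\log n))$, or $O(n^4)$ when all subsystems are perturbed independently, and the noise gain is not claimed to be linear. Also, genericity gives no information on a prescribed class such as linear or diffusive couplings.

Section II fixes notation, and Section III states the main theorem. Sections IV and V prove its positive and negative parts. Section VI contains applications, and Section VII lists open questions.

## II. Notation

The maximum norm is $|\cdot|$, and $\#A$ is the cardinality of a set $A$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones [1]. Intervals of positions or times consist of integers, and $I^\circ$ is the interval $I$ without its endpoints. The standard basis of $\mathbb Z^d$ is $e_1,\dots,e_d$, and $E=\{\pm e_1,\dots,\pm e_d\}$. A set is *residual* if it contains a countable intersection of open dense sets.

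For a finite directed graph $G$, components and cycles refer to the underlying undirected multigraph. In particular, a loop or a pair of opposite edges is a cycle. Let $\tau(G)$ be the number of components that are trees. Let $\kappa(G)\ge0$ be the largest value of (edges minus vertices) over all subgraphs, including the empty one. Among the nonempty subgraphs of a connected graph, this difference is largest for the whole graph, since missing vertices can be attached one edge at a time. Hence

$$\#\text{edges}(G)-\#\text{vertices}(G)=\kappa(G)-\tau(G).\tag{1}$$

## III. Scalable Observers for Lattice Networks

Let $X=[-1,1]^n$. For $\ell\in\mathbb N$, consider the subsystems

$$\Sigma_i:\quad\begin{aligned}x_i(k+1)&=f\big(x_i(k),(x_{i+e}(k))_{e\in E}\big)+w_i(k),\\ y_i(k)&=h(x_i(k))+\eta_i(k),\end{aligned}\tag{2}$$

indexed by $i\in(\mathbb Z/\ell\mathbb Z)^d$, with $y_i(k)\in\mathbb R^p$. For $d=1$ we order the arguments as $f(x_{i-1},x_i,x_{i+1})$. Solutions are understood to take values in $X$. The disturbance is $u=(w,\eta)$, and $\|u\|$ is its supremum norm over nodes and times. The graph distance between nodes is $\operatorname{dist}$.

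For $r\in\{0,1,\dots,\infty\}$, let $\mathcal M^r$ be the space of pairs of $C^r$ maps

$$f:X^{2d+1}\to\operatorname{int}X,\qquad h:X\to\mathbb R^p,$$

with the $C^r$ topology. This is a Baire space, and we call its elements *models*. One model defines networks of all sizes $\ell$.

**Definition 1.** Let $v\in[1,\infty]$. An *observer of speed $v$* starts from guesses $\hat x_i(0)\in X$. For each $\ell$, $i$ and $k\ge1$, it computes $\hat x_i(k)$ as an arbitrary function of

- the guesses $\hat x_j(0)$ with $\operatorname{dist}(i,j)\le vk$, and
- the outputs $y_j(t)$ with $0\le t<k$ and $\operatorname{dist}(i,j)\le v(k-t)$.

It is *scalable* if there is $\beta\in\mathcal{KL}$ such that

$$|\hat x(k)-x(k)|\le\beta(|\hat x(0)-x(0)|,k)$$

for all $\ell$ and $k$, all guesses, and all solutions with $u=0$.

The case $v=\infty$ is a centralized observer. Our negative results concern this wide class. Our positive results produce observers of the following special form.

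**Definition 2.** An observer is a *finite-step observer* if there are $M\in\mathbb N$, $\gamma\in\mathcal K$ and a continuous map $\Phi$, all independent of $\ell$ and $i$, with the following properties. For $k<M$, the estimate is the undisturbed solution starting at $\hat x(0)$. For $k\ge M$,

$$\hat x_i(k)=\Phi\big(y_{i+j}(k-t):|j|\le M,\ 1\le t\le M\big),$$

and every solution of (2) satisfies

$$|\hat x_i(k)-x_i(k)|\le\gamma(\|u\|).\tag{3}$$

**Remark 3.** Inequality (3) is the finite-step estimate of [1] with $W_i=|\hat x_i-x_i|$ and zero interconnection gains. For $k<M$, uniform continuity of $f$ bounds the error by $\alpha(\max\{|\hat x(0)-x(0)|,\|u\|\})$ for some $\alpha\in\mathcal K$ independent of $\ell$. Thus, for all $k$,

$$|\hat x(k)-x(k)|\le\max\big\{2^{M-k}\alpha(|\hat x(0)-x(0)|),\ \alpha(\|u\|),\ \gamma(\|u\|)\big\}.$$

This is an ISS estimate for the closed set $\{\hat x=x\}$, and it shows that finite-step observers are scalable. Unlike the local observers in [1], each node also keeps a buffer of past outputs, whose size is independent of $\ell$.

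**Theorem 4.** *Let $n,d,p\ge1$, $v\in[1,\infty]$ and $r\in\{0,1,\dots,\infty\}$. Put*

$$p^*=\begin{cases}1&\text{if }d=1\text{ and }v>1,\\ 2n+1&\text{otherwise.}\end{cases}$$

*(i) If $p\ge p^*$, the models that have a finite-step observer of speed $v$ form a residual subset of $\mathcal M^r$.*

*(ii) If $p<p^*$, there is a nonempty open subset of $\mathcal M^r$ in which no model has a scalable observer of speed $v$.*

## IV. Local Reconstruction on Chains

Let $d=1$. Define the following constants, which depend only on $n$:

$$q=8n+1,\quad L=2q,\quad B=256nL+2,\quad T=B^{2L+1},\quad R=T+L.$$

Let $Q=[-R,R]\times[-R,0]$. A *local solution* is a map $x:Q\to X$ with

$$x_j(t+1)=f(x_{j-1}(t),x_j(t),x_{j+1}(t)),\qquad |j|<R,\ -R\le t<0.\tag{4}$$

The states at the nodes $\pm R$ are arbitrary and represent the rest of the network. We call $(f,h)$ *locally reconstructible* if any two local solutions with the same outputs on $Q$ agree at $(0,0)$.

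**Theorem 5.** *Let $d=1$ and $p\ge1$, and let $f^0:X^3\to\mathbb R^n$ and $h^0:X\to\mathbb R^p$ be Lipschitz. Add to them polynomial maps of degree at most $2\#Q$. For Lebesgue almost all coefficients, the resulting pair is locally reconstructible. Moreover, the locally reconstructible models are residual in every $\mathcal M^r$.*

To see why one sensor can suffice, suppose that two solutions differ at a single node for a long time. The two sides of the chain supply $2n$ unknowns per step. Keeping the difference from spreading to the two neighbors costs $2n$ equations per step, and the sensor adds one more. The proof must recover this surplus when differences move, spread and die out, and when state values repeat. We first isolate the combinatorial problem.

### A. Patterns

**Definition 6.** A *pattern* consists of two maps $x,x'$ from $Q$ to a set of *letters*, both satisfying (4) with the same arbitrary map in place of $f$. The arguments that occur in (4) are the *triples* of the pattern, and their images are their *successors*. A point of $Q$ is a *match* if $x$ and $x'$ agree there, and a *mismatch* otherwise. The unordered pair of letters at a mismatch is a *link*.

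The pattern is *sparse* if

$$n\,\#U+\#P\le n\,\#V\tag{5}$$

whenever $U$ is a set of triples, $P$ is a set of links without cycles, and $V$ contains all letters in $U$ and $P$ and all successors of triples in $U$.

A letter, triple or link that occurs several times is counted once in (5).

**Proposition 7.** *In a sparse pattern, $(0,0)$ is a match.*

A *row* is a set $I\times\{t\}\subset Q$, where $I$ is an interval and $t<0$. Reading $x$ and $x'$ along a row gives two words. A row is *good* if at least one of the following holds:

- (G1) It contains at least $q$ mismatches.
- (G2) It contains a mismatch, two adjacent matches somewhere to the left of it, and two adjacent matches somewhere to the right of it.

A row that contains a good row is good.

Consider a nonempty family of good rows. Let $F_k$ be the set of blocks of $k$ consecutive letters in its words. For $k=1,2$, let $G_k$ be the graph with vertex set $F_k$ and edge set $F_{k+1}$, where a block leads from its first $k$ letters to its last $k$ letters. Write $\kappa_k=\kappa(G_k)$ and $\tau_k=\tau(G_k)$. Let $D$ be the set of letters at the mismatches of these rows. Finally, let $\nu$ be the number of letters outside $F_1$ that are successors of triples in $F_3$.

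**Lemma 8.** *In a sparse pattern, every nonempty family of good rows satisfies*

$$\kappa_1+\kappa_2+\#D\le4n\nu.\tag{6}$$

*In particular, $\nu\ge1$.*

*Proof.* Each word traces a directed walk in $G_k$, and each component contains the walk of some word. In a tree, a directed walk repeats no vertex, and two directed walks with the same endpoints coincide. A row with (G2) gives two different walks with the same endpoints, both in $G_1$ and in $G_2$. Its words therefore do not lie in tree components.

Consequently, each tree component of $G_k$ contains the walk of a word that has letters from $D$ in at least $q$ positions and whose blocks of length $k$ are all different. For $k=1$ this gives

$$q\tau_1\le\#D.$$

For $k=2$, choose one such word in each tree component. The two-letter blocks of the chosen words are all different, also between words. A chosen word of length $m$ contributes $m-1$ edges to $G_1$ and at most $m-q$ vertices outside $D$. The subgraph of $G_1$ formed by these words shows that

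$$(q-1)\tau_2-\#D\le\kappa_1.$$

Since $q-1=8n$, we obtain $n(\tau_1+\tau_2)\le(\kappa_1+2\#D)/8$.

The links of the family form a graph on $D$ without isolated vertices, so a spanning forest $P$ has at least $\#D/2$ edges. Apply (5) to this forest and $U=F_3$, with $\#V=\#F_1+\nu$. Using (1) for $G_1$ and $G_2$,

$$\begin{aligned}n\nu&\ge n(\#F_3-\#F_1)+\tfrac12\#D\\ &=n(\kappa_1+\kappa_2)-n(\tau_1+\tau_2)+\tfrac12\#D\\ &\ge\tfrac14(\kappa_1+\kappa_2+\#D).\end{aligned}$$

Every good row has a mismatch, so $\#D\ge2$ and $\nu\ge1$. ∎

*Proof of Proposition 7.* Suppose that $(0,0)$ is a mismatch.

*Step 1: a path of mismatches.* Equal triples have equal successors. Hence there are positions $\pi_0=0,\pi_{-1},\dots,\pi_{-T}$ with $|\pi_{t+1}-\pi_t|\le1$ such that every $(\pi_t,t)$ is a mismatch. Put $N_t=[\pi_t-L,\pi_t+L]$, so that $N_t\subset[-R,R]$ and $N_t^\circ\subset N_{t+1}$. We identify an interval indexed by $t\in[-T,-1]$ with the corresponding row at time $t$.

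Define the *core* $S_t\subset N_t$ as follows. Move right from $\pi_t$ and stop at the first position that completes two adjacent matches, or at the end of $N_t$ if there is none. Do the same to the left, and let $S_t$ be the interval from one stop to the other.

Then $S_t\supset[\pi_t-2,\pi_t+2]$, and every position in $S_t$ is within distance two of a mismatch in $S_t$. The core is good: either (G2) holds, or one side has no two adjacent matches and so contains at least $L/2=q$ mismatches.

Put $\lambda_t=\min S_t-t$ and $\mu_t=-\max S_t-t$. For $s\le t$,

$$\max\{\lambda_t-\lambda_s,\ \mu_t-\mu_s\}\le|\pi_t-\pi_s|+L-(t-s)\le L.\tag{7}$$

*Step 2: the cores use few letters.* Let $A$ be the set of all letters in the cores. We show that

$$\#A\le64nL.\tag{8}$$

Apply Lemma 8 to the rows $N_{-T},\dots,N_{-1}$. Only the last row can have successors outside $F_1$. Thus $\nu\le4L$ and $\kappa_1+\kappa_2+\#D\le16nL$.

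Let $A_1$ consist of $D$ and the letters adjacent to a mismatch within these rows. A letter of $A_1\setminus D$ stands at a match next to a mismatch, so two different edges of $G_1$ join it to $D$. Therefore $2\#(A_1\setminus D)-\#A_1\le\kappa_1$, that is,

$$\#A_1\le\kappa_1+2\#D.$$

Let $C$ be the set of blocks in $F_2$ with both letters in $A_1$. These are edges of $G_1$, so $\#C\le\#A_1+\kappa_1$.

A letter $c\in A\setminus A_1$ occurs in blocks $abc$ and $a'bc$, or in their mirror images, where $a\ne a'$ lie in $D$ and $b\in A_1$. The vertex $bc$ (or $cb$) of $G_2$ lies outside $C$ and is joined to $C$ by two edges. Different letters $c$ give different vertices. As before, $\#(A\setminus A_1)\le\kappa_2+\#C$. Altogether $\#A\le3\kappa_1+\kappa_2+4\#D$, which proves (8).

*Step 3: one of $\lambda,\mu$ must rise.* We prove the following claim.

> Let $K\ge1$, and let $J\subset[-T,-1]$ be an interval of $BK$ times. Then $J$ contains a time $s$ and a later interval $J'$ of $K$ times such that either $\lambda_t>\lambda_s$ for all $t\in J'$, or $\mu_t>\mu_s$ for all $t\in J'$.

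Write $J=[t_0,t_1]$ and define

$$I_{t_0}=S_{t_0},\qquad I_{t+1}=S_{t+1}\cup I_t^\circ.$$

Both parts of the union contain $\pi_t$. So each $I_t$ is an interval with $S_t\subset I_t\subset N_t$, and it is a good row. By induction,

$$\min I_t-t=\min_{t_0\le s\le t}\lambda_s,\qquad-\max I_t-t=\min_{t_0\le s\le t}\mu_s.\tag{9}$$

Call a letter or triple *new at time $t$* if it occurs in $I_t$ but in none of $I_{t_0},\dots,I_{t-1}$. Every $t\in J$ with $t>t_0$ has a new letter. Otherwise the family $I_{t_0},\dots,I_{t-1}$ would have $\nu=0$, contrary to Lemma 8.

Let $U$ be the set of triples in $I_{t_0},\dots,I_{t_1-1}$, and let $V$ be the set of letters in $I_{t_0},\dots,I_{t_1}$. By (5), $\#U\le\#V$. Each triple in $U$ is new at exactly one time $t$. Call it *productive* if its successor is new at time $t+1$ and does not belong to $A$.

A letter of $V\setminus A$ first occurs outside the core, hence as the successor of a triple in the preceding row. That triple is new there, since otherwise the letter would have occurred earlier. Thus at least $\#V-\#A$ triples are productive, and at most $\#A$ triples of $U$ are unproductive.

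Call $t\in J$ *exceptional* if $t=t_0$, or a letter of $A$ is new at time $t$, or an unproductive triple is new at time $t-1$. There are at most $2\#A+1$ exceptional times, and the other times form at most $2\#A+1$ intervals. By (8), $B\ge2(2\#A+1)$. Hence there is an interval $J'$ of $K$ times, none of them exceptional.

Let $t'$ be the first time of $J'$. Some position $j\in I_{t'}$ carries a new letter. This letter is not in $A$, so $j\notin S_{t'}$. Suppose that $j<\min S_{t'}$. We show by induction that, for all $t\in J'$, the position $j_t=j+t-t'$ lies in $I_t$, is to the left of $S_t$, and carries a new letter.

Assume this at time $t$, and let $t+1\in J'$. The positions $j_t,j_t+1,j_t+2$ lie in $I_t$ and carry a triple that contains a new letter. This triple is new, and it is productive because $t+1$ is not exceptional. So the position $j_t+1\in I_{t+1}$ carries a new letter outside $A$, and it is not in $S_{t+1}$. It lies to the left of $S_{t+1}$, since

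$$j_t+1\le\min S_t\le\pi_t-2<\pi_{t+1}.$$

This completes the induction. By (9), there is $s\in[t_0,t']$ such that

$$\lambda_t>j-t'\ge\min I_{t'}-t'=\lambda_s\qquad\text{for all }t\in J'.$$

In particular $s<t'$. If instead $j>\max S_{t'}$, the mirrored argument gives the same conclusion for $\mu$. The claim follows.

*Step 4: iteration.* Start with $J_0=[-T,-1]$ and apply the claim $2L+1$ times. This gives nested intervals $J_m$ of $B^{2L+1-m}$ times, and times $s_m\in J_{m-1}$ that precede $J_m$. One of the two alternatives, say the one for $\lambda$, occurs for at least $L+1$ values of $m$. The integer $\lambda$ increases strictly along the corresponding times $s_m$, and once more at the single time in $J_{2L+1}$. Its total increase is at least $L+1$, which contradicts (7). ∎

### B. From patterns to observers

*Proof of Theorem 5.* Two local solutions with equal outputs form a pattern with at most $2\#Q$ letters and at most $2\#Q$ triples. Every link joins points at which $h$ has the same value. By Lemma 13 in the Appendix, for almost all coefficients every such pattern is sparse. Proposition 7 gives the first assertion.

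Lipschitz models are dense in $\mathcal M^r$, so locally reconstructible models are dense. For $m\in\mathbb N$, consider the models that have two local solutions with equal outputs and $|x_0(0)-x_0'(0)|\ge1/m$. This set is closed, because $X^Q$ is compact. The complements of these sets are therefore open and dense, and their intersection is the set of locally reconstructible models. ∎

*Proof of Theorem 4(i).* First let $d=1$ and $v>1$, and let the model be locally reconstructible. The local solutions form a compact set. The map that assigns to each its outputs is continuous, and hence a quotient map onto its image. So $x_0(0)$ is a continuous function of the outputs. By the Tietze theorem there is a continuous map $\Psi:(\mathbb R^p)^Q\to X$ with

$$x_0(0)=\Psi\big(h(x_j(t)):(j,t)\in Q\big)\tag{10}$$

for every local solution. A solution on a ring of any size extends periodically to $\mathbb Z$, so (10) applies to it.

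Choose an integer $H\ge1$ with $(v-1)H\ge R$, and put $M=H+R$. At time $k\ge M$, node $i$ applies $\Psi$ to the measured outputs to estimate $x_{i+j}(k-H)$ for $|j|\le H$. It then iterates $f$ for $H$ steps to obtain $\hat x_i(k)$. This defines a continuous map $\Phi$ with values in $X$. The outputs used are at least $H$ steps old and come from distance at most $H+R\le vH$, so the observer has speed $v$.

Consider all $X$-valued arrays on $[-M,M]\times[-M,0]$, with their outputs, that satisfy the equations (2) inside this window with disturbances bounded by $s$. Let $\gamma_0(s)$ be the supremum of the resulting error at $(0,0)$. This function is nondecreasing and bounded, and $\gamma_0(0)=0$ by (10). By compactness and continuity, $\gamma_0(s)\to0$ as $s\to0$. Hence $\gamma_0\le\gamma$ for some $\gamma\in\mathcal K$, which is (3).

Now let $p\ge2n+1$, with $d$ and $v$ arbitrary. Lemma 13, applied to two points, one link and no triples, shows that almost every polynomial perturbation of a Lipschitz sensor is injective. As in the proof of Theorem 5, the models with injective $h$ are residual. Extend $h^{-1}$ to a continuous map $\Psi:\mathbb R^p\to X$, and put

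$$\hat x_i(k+1)=f\big(\Psi(y_i(k)),(\Psi(y_{i+e}(k)))_{e\in E}\big).$$

This observer has speed one, and the same compactness argument gives (3) with $M=1$. ∎

## V. Hidden Subsystems

A node of a chain has two neighbors, and at most two disjoint paths lead into its vicinity from far away. On a grid there are more such paths than neighbors. Signals arriving along them can keep a difference confined to one node and also hide it from the sensors. On a chain with $v=1$, a difference can travel along the edge of the region known to the observer, where it need not be confined. Both mechanisms persist under perturbation.

**Proposition 9.** *Let $p\le2n$ and $d\ge1$. There are $\varepsilon>0$ and a nonempty open set in $\mathcal M^0$ whose models have the following property.*

*(a) If $d\ge2$, there are two undisturbed solutions $x,x'$ on $\mathbb Z^d\times\mathbb Z$ with identical outputs. They agree at all nodes $j\ne0$, and $|x_0(t)-x_0'(t)|\ge\varepsilon$ for all $t$.*

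*(b) If $d=1$, there are two undisturbed solutions on the half-plane $\{(j,t):j+t\le0\}$ with identical outputs and $|x_0(0)-x_0'(0)|\ge\varepsilon$.*

*Proof.* We encode finitely many *roles* $\theta$ in the state. Choose distinct points $c_\theta\in[-\frac14,\frac14]^n$, and a positive $\varepsilon\le\frac1{16}$ that is at most a third of their minimal distance. A state $c_\theta+\varepsilon z$ with $|z|\le1$ has *role* $\theta$ and *coordinate* $z$. States with different roles are at least $\varepsilon$ apart.

Two of the roles are called $\mathsf a$ and $\mathsf b$. Choose a continuous $h^0:X\to\mathbb R^{2n}$ with

$$h^0(c_{\mathsf a}+\varepsilon z)=(z,0),\qquad h^0(c_{\mathsf b}+\varepsilon z)=(0,-z)\qquad(|z|\le1).$$

Below we prescribe $f^0$ on the tuples whose entries all have roles, in the form $c_\theta+\varepsilon z^+$ with $|z^+|\le4$. By the Tietze theorem, $f^0$ extends to a continuous map into $[-\frac12,\frac12]^n$.

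For $p=2n$, the open set consists of all models with $\sup|f-f^0|<\varepsilon$ and $\sup|h-h^0|<\frac12$. For $p<2n$, require $h$ to be this close to the first $p$ components of $h^0$. Appending the remaining components of $h^0$ reduces that case to $p=2n$.

Put $g=h-h^0$. A state $\xi$ with role $\mathsf a$ and coordinate $z_0$, and a state $\xi'$ with role $\mathsf b$ and coordinate $z_0'$, have the same output exactly when

$$(z_0,z_0')=g(\xi')-g(\xi).\tag{11}$$

The right-hand side has norm at most one.

*Part (a).* Use the further roles *idle*, *wire $e$* and *guard $e$*, for $e\in E$. Let $\sigma_e=1$ for $e=\pm e_1$, and $\sigma_e=0$ otherwise. Write $z_{(e)}$ for the coordinate of the neighbor in direction $e$. In the definition of $f^0$, let $\theta$ be the node's own role, and set $z^+$ as follows.

| Role | $z^+$ |
|---|---|
| $\mathsf a$ | $2z_{(e_1)}$ |
| $\mathsf b$ | $2z_{(-e_1)}$ |
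| idle | $0$ |
| wire $e$ | $2z_{(e)}$ |
| guard $e$ | $2\sigma_ez_{(e_2)}$, plus $2z_{(e)}$ if the neighbor in direction $-e$ has role $\mathsf b$ |

We seek solutions with constant roles. Node $0$ has role $\mathsf a$ in $x$ and role $\mathsf b$ in $x'$. Node $e\in E$ is guard $e$, and the nodes $me$ with $m\ge2$ are wires $e$. The nodes $\pm e_1+me_2$ with $m\ge1$ are wires $e_2$. All other nodes are idle.

The unknowns are the coordinates $z_j(t)$ of $x$ and the coordinates $z_0'(t)$ of $x_0'$, with $x'_j=x_j$ for $j\ne0$. Let $\rho_j(t)$ and $\rho_j'(t)$ be the values of $(f-f^0)/\varepsilon$ at the neighborhood of node $j$ in $x(t)$ and $x'(t)$. They are bounded by one and depend continuously on finitely many unknowns. They coincide unless $j\in E\cup\{0\}$.

The requirements on $x$ and $x'$ are equivalent to (11) at each time, together with

$$\begin{aligned}
z_{e_1}(t)&=\tfrac12\big(z_0(t+1)-\rho_0(t)\big),\\
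z_{-e_1}(t)&=\tfrac12\big(z_0'(t+1)-\rho_0'(t)\big),\\
z_{e+e_2}(t)&=\tfrac12\big(z_e(t+1)-\rho_e(t)\big)&&\text{for }e=\pm e_1,\\
z_{2e}(t)&=\tfrac12\big(\rho_e(t)-\rho_e'(t)\big)&&\text{for }e\in E,\\
z_{j+e}(t)&=\tfrac12\big(z_j(t+1)-\rho_j(t)\big)&&\text{if }j\text{ is a wire }e,\\
z_j(t+1)&=\rho_j(t)&&\text{if }j\text{ is idle or }j\in E\setminus\{\pm e_1\}.
\end{aligned}$$

The fourth line is the difference of the two equations for guard $e$. Counting (11), each unknown occurs exactly once on the left. If all unknowns lie in $[-1,1]^n$, so do all right-hand sides. These therefore define a continuous self-map of a countable product of cubes with the product topology. The Schauder–Tychonoff theorem gives a fixed point, which is the required pair.

*Part (b).* Use the roles $\mathsf a$, $\mathsf b$ and *wire*. In the definition of $f^0$, let $\theta$ be the role of the third argument. Let $z^+$ be twice the coordinate of the second argument if $\theta=\mathsf a$, and twice the coordinate of the first argument otherwise.

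In the moving frame $\xi_m(t)=x_{-m-t}(t)$, $m\ge0$, the dynamics read

$$\xi_m(t+1)=f(\xi_{m+2}(t),\xi_{m+1}(t),\xi_m(t)).$$

Give $m=0$ the role $\mathsf a$ in $x$ and $\mathsf b$ in $x'$. Let all $m\ge1$ be wires, with the same state in both solutions. With notation as before, the requirements are (11) and

$$\begin{aligned}
z_1(t)&=\tfrac12\big(z_0(t+1)-\rho_0(t)\big),\\
z_2(t)&=\tfrac12\big(z_0'(t+1)-\rho_0'(t)\big),\\
z_{m+2}(t)&=\tfrac12\big(z_m(t+1)-\rho_m(t)\big)\qquad(m\ge1).
\end{aligned}$$

The same fixed point argument applies. ∎

*Proof of Theorem 4(ii).* The open sets of Proposition 9 contain polynomial models. They therefore meet each $\mathcal M^r$ in a nonempty open set. Fix a model in this set and a time $k\ge1$.

If $d\ge2$, take $\ell=2k+3$, and use the restrictions of $x(0)$ and $x'(0)$ to $[-k-1,k+1]^d$ as initial states. Up to time $k$, the resulting solutions coincide with $x$ and $x'$ at node $0$ and its neighbors, since influence travels one link per step. By induction on time, they agree with each other at every node other than $0$. All their outputs up to time $k$ are therefore equal.

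If $d=1$ and $v=1$, take $\ell=2k+1$, and use the restrictions of $x(-k)$ and $x'(-k)$ to $[-k,k]$ as initial states. At the points $(j,t)$ with $|j|+t\le k$, the resulting solutions equal $x_j(t-k)$ and $x_j'(t-k)$. So all outputs available to node $0$ at time $k$ are equal.

In both cases, an observer started from the same guess returns the same $\hat x_0(k)$ for two states that are at least $\varepsilon$ apart. Scalability would give $\varepsilon\le2\beta(2,k)$ for all $k$, which is impossible. ∎

## VI. Applications

Throughout this section $d=1$.

### A. Incremental stability, synchronization and output models

**Corollary 10.** *For a locally reconstructible model there are $\alpha\in\mathcal K$ and a continuous map $\Gamma$, independent of $\ell$, such that all undisturbed solutions $x,x'$ satisfy, for $k\ge R$,*

$$|x_i(k)-x_i'(k)|\le\alpha\Big(\max_{(j,t)\in Q}|y_{i+j}(k+t)-y_{i+j}'(k+t)|\Big),$$

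$$y_i(k+1)=\Gamma\big(y_{i+j}(k+t):|j|\le R+1,\ -R\le t\le0\big).$$

*Proof.* The map $\Psi$ in (10) is uniformly continuous on the compact set of undisturbed outputs, which gives $\alpha$. To obtain $\Gamma$, apply $\Psi$ at the nodes $i-1,i,i+1$, and then apply $h\circ f$. ∎

For a generic chain, incremental stability uniform in $\ell$ can thus be verified on one scalar signal per node. Taking $x'_i=x_{i+1}$ shows that synchronization of neighboring outputs implies synchronization of neighboring states, with a size-independent gain. The second formula shows that local prediction models of the kind used in [12], [13] are exact for generic chains once the window is large enough.

### B. Non-identical subsystems

Give each node $j$ a type $\theta_j$ from a finite set. Let its dynamics be $f_{\theta_{j-1}\theta_j\theta_{j+1}}$ and its sensor be $h_{\theta_j}$.

**Corollary 11.** *Let these maps be Lipschitz, and perturb them independently as in Theorem 5. For almost all coefficients, local reconstructibility holds for every assignment of types. If all nodes in the window have different types, $R$ can be replaced by $BqL+L=O(n^4)$.*

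*Proof.* Use pairs (type, state) as letters. Different triples that involve the same map evaluate it at different points, and links join letters of the same type. The proof of Lemma 13 therefore still gives (5), and Proposition 7 applies.

Steps 1–3 of its proof hold for any value of $T$, with $R=T+L$. Take $T=BqL$. If all types differ, each node visited by the path contributes two letters of its own to $D$. By Step 2, the path visits at most $8nL$ nodes, so $|\pi_t-\pi_s|<8nL$ for $s,t\in[-T,-1]$. Step 3 with $K=qL$ gives times with $t-s\ge qL$ between which $\lambda$ or $\mu$ increases. This contradicts the first inequality in (7), since $qL=8nL+L$. ∎

### C. Open chains

Consider the nodes $1,\dots,\ell$ with $\ell\ge2$ and a common sensor $h$. The interior nodes have dynamics $f$, and the end nodes have dynamics $f_-(x_1,x_2)$ and $f_+(x_{\ell-1},x_\ell)$.

**Corollary 12.** *Let $f,f_-,f_+,h$ be Lipschitz, and perturb them independently as in Theorem 5. For almost all coefficients, the following holds for all $\ell$, all $i$ and all $k\ge R$. Along undisturbed solutions in $X$, the state $x_i(k)$ is determined by the outputs $y_j(t)$ with $|j-i|\le R$ and $k-R\le t\le k$.*

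*Proof.* Unfold the chain into the periodic sequence $\dots,2,1,1,2,\dots,\ell,\ell,\ell-1,\dots$. Use pairs (sign, state) as letters, with sign $+$ on ascending copies of the chain and $-$ on descending ones. The signs in a triple determine which map applies and in which order it receives its arguments. Two solutions thus give a pattern on a window centered at $(i,k)$.

Assume that their outputs agree as in the statement. To check (5), split $V$ and $P$ by sign, and split $U$ by the sign of the middle letter. Different triples of the same sign give different equations. Every state in such an equation occurs with that sign in the triple or its successor. The proof of Lemma 13 gives (5) for each sign separately. Add the two inequalities and apply Proposition 7. ∎

## VII. Conclusions and Outlook

For generic lattices of identical subsystems with compact state space, nearest-neighbor coupling and local sensors, we have determined when the finite-step observer estimates of [1] can be achieved independently of the network size. A chain needs one sensor per node if messages travel faster than one link per step. At one link per step, or on a grid, it takes $2n+1$, and no other observer design lowers that number.

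The smallest possible window on chains remains open. Our bound is far too large for computation, and we do not know whether a bound polynomial in $n$ holds for identical subsystems. We also do not know how many generic sensors guarantee a linear noise gain, or whether Theorem 5 holds within classes of symmetric couplings. On grids, the obstruction uses couplings that can make a node insensitive to a neighbor. It would be useful to know whether one sensor suffices there when $f$ is injective in the state of each neighbor.

## Appendix

The following lemma is a variant of the perturbation argument in [7].

**Lemma 13.** *Let $m\in\mathbb N$, and let $f^0:X^3\to\mathbb R^n$ and $h^0:X\to\mathbb R^p$ be Lipschitz. Obtain $f,h$ by adding polynomial maps of degree at most $m$. For almost all coefficients, the following holds. Suppose that $V\subset X$ and $U\subset V^3$ have at most $m$ elements each, that $f(U)\subset V$, and that $P$ is the edge set of a forest on $V$ whose edges join points with equal values of $h$. Then*

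$$n\,\#U+p\,\#P\le n\,\#V.$$

*Proof.* Number the points of $V$ as $a_1,\dots,a_s$. There are finitely many ways to specify $s$, the triples, their images and the forest in terms of indices. Fix one for which $c:=n\#U+p\#P>ns$.

Let $\vartheta\in\mathbb R^N$ be the coefficient vector. For fixed distinct points $a=(a_1,\dots,a_s)$, the conditions form a system $Z(a)\vartheta=b(a)$ of $c$ scalar equations, where $Z$ is polynomial and $b$ is Lipschitz.

Polynomials of degree at most $m$ take arbitrary values at $m$ distinct points. To see this, compose a linear function that separates the points with a Lagrange polynomial. The values of $f$ on $U$ and of $h$ on $V$ can therefore be prescribed independently. So can the differences of $h$ along the edges of a forest. Hence $Z(a)$ has rank $c$.

Where a given $c\times c$ minor of $Z(a)$ is nonzero, the system expresses $c$ coefficients as locally Lipschitz functions of $a$ and the other $N-c$ coefficients. The vectors $\vartheta$ for which a solution $a$ exists thus lie in finitely many locally Lipschitz images of subsets of $\mathbb R^{ns+N-c}$. Since $ns+N-c<N$, these images have Lebesgue measure zero in $\mathbb R^N$. ∎
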